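# Intermittent Anomalies in a Large Number of Streams: The Limits of Distribution-Free Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoepker, Castro, Arias-Castro and van den Heuvel showed that a permutation test detects a sparse set of anomalous streams at the same boundary as an oracle that knows the null distribution. They assume that the streams are long enough and that every observation in an anomalous stream is exponentially tilted. We show that no distribution-free test extends this conclusion to intermittent anomalies.

In normal and exponential models with polynomially rare tilted observations and streams of growing, at most polynomial length, we determine the exact boundaries of oracle tests and of distribution-free tests, outside a parameter set of measure zero. Both boundaries are infima of one explicit sequence, but distribution-free tests lose its first term. The loss is strict on an open set of parameters in the sparse regime, and in the normal model the boundaries have infinitely many phases.

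The results follow from a finite-sample lower bound, valid for any common anomalous distribution with a density relative to the null. A single exact rank test matches it at the level of exponents when the likelihood ratio is piecewise monotone, the stream length is at most polynomial, and one stream carries polynomially little information. Under these conditions, in the sparse regime, not knowing the null at most squares the number of anomalous streams needed, up to an arbitrarily small power of the number of streams. The exponent two is sharp.

**Keywords:** permutation test; detection boundary; distribution-free testing; sparse mixtures

## 1 Introduction

We ask how much is lost by not knowing the null distribution when looking for a few anomalous streams among many. Stoepker et al. (2020) give a setting in which, to first order, nothing is lost. In their analysis an anomalous stream is affected at all times. They mention partially affected streams as a further use of their method, and one of their motivating examples is a machine whose failure metric is high only now and then. For such anomalies the answer turns out to be different.

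We observe independent real variables $X_{ik}$, where $i\in[n]$ indexes streams, $k\in[t]$ indexes time, and $t\ge2$. The hypotheses are

$$
\begin{aligned}
H_0:&\quad X_{ik}\sim F_0\ \text{ for all } i,k,\\
H_1:&\quad \text{for some }\mathcal S\subset[n]\text{ with }|\mathcal S|=s:\quad X_{ik}\sim F_1\text{ if }i\in\mathcal S,\quad X_{ik}\sim F_0\text{ otherwise}.
\end{aligned}\tag{1}
$$

The power of a possibly randomized test $\psi$ is $\operatorname{pow}(\psi)=\min_{|\mathcal S|=s}\mathbb E_{\mathcal S}\psi$. Fix $\alpha\in(0,1)$. We compare two classes of tests.

- An *oracle test* has level $\alpha$ when all observations have distribution $F_0$.
- A *distribution-free test* has level $\alpha$ whenever the observations are i.i.d., whatever their distribution. Permutation tests are of this kind.

In our lower bounds, tests of either class may depend on $F_0$, $F_1$ and $s$. A sequence of tests is *powerful* if its power tends to one, and *powerless* if its power is at most $\alpha+o(1)$.

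**Contributions:** We introduce quantities $I_1,I_2,\dots$, where $I_j$ measures the evidence carried by sets of $j$ observations from one stream. When a single stream is polynomially uninformative, and under mild regularity, an oracle can use all of them, while a distribution-free test can use all except $I_1$. The negative part is a finite-sample bound (Theorem 3). The positive part is achieved by one exact rank test with no tuning parameter (Theorem 4). We deduce exact detection boundaries for intermittent anomalies in the two families simulated by Stoepker et al. (Theorems 1 and 2), and the worst-case price of not knowing $F_0$ (Corollary 2).

**Related work:** The detection boundary for sparse normal mixtures is due to Ingster (1997), and Donoho and Jin (2004) showed that higher criticism attains it. Cai and Wu (2014) and Kotekal (2021) treat general mixtures with a known null through the Hellinger distance, which is also our tool. Rescaled copies of the normal boundary appear in Chan and Walther (2015) and Kou and Walther (2022), for signals that fill whole segments or blocks.

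Arias-Castro et al. (2018) and Stoepker et al. (2020) prove that calibration by permutation has no first-order cost in their models. Their lower bounds concern a known null, so they cannot separate the two classes of tests. Stoepker et al. (2023) quantify the loss of one particular test, based on mean ranks.

The work closest to ours in method is Zhao, Cai and Li (2017); see also Arias-Castro, Huang and Verzelen (2020). Zhao et al. test independence in $n$ pairs in which rare signals may occur together. They find the detection boundary and attain it with a statistic that scans two thresholds, which is the prototype of our statistic of order two. In our problem no pairing is given, the streams grow, and coincidences of every order compete. We also use two classical devices: comparison with the product of the marginals, and the decomposition of Hoeffding (1948).

**Organization:** Section 2 states the boundaries for intermittent anomalies. Section 3 gives the general lower bound and Section 4 the matching test. Section 5 discusses limitations. The proofs are in Section 6.

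**Notation:** Limits are taken as $n\to\infty$, and $t,F_0,F_1$ may depend on $n$. We write $\varepsilon=s/n$. In asymptotic statements $s=\lceil n^{1-\beta}\rceil$ with $\beta\in(0,1)$ fixed, and the *sparse regime* is $\beta>1/2$. The symbol $\mathbb E_F$ denotes expectation when all observations are i.i.d. with distribution $F$.

## 2 A motivating case: intermittent anomalies

Let $F_\theta$ have density proportional to $e^{\theta x}$ with respect to $F_0$. Suppose that each observation of an anomalous stream is affected with probability $\eta$, so that

$$
F_1=(1-\eta)F_0+\eta F_\theta,\qquad \eta=n^{-\zeta},\qquad t=n^{a+o(1)},\qquad t\to\infty, \tag{2}
$$

with $\zeta>0$ and $a\ge0$ fixed. For $\theta>0$, $F_1$ stochastically dominates $F_0$, so this is an instance of the general problem posed by Stoepker et al. (2020). Their power results concern $\eta=1$. Define

$$
\beta_j=\frac{\beta+j\zeta}{1+ja},\qquad j=1,2,\dots
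$$

### 2.1 The normal model

We extend the Ingster–Donoho–Jin boundary to all positive arguments by

$$
\rho^*(y)=\begin{cases}0,& y\le1/2,\\ y-1/2,&1/2<y\le3/4,\\ (1-\sqrt{1-y})^2,&3/4<y\le1,\\ \infty,&y>1,\end{cases}
$$

and we set

$$
\rho_j=\Big(a+\frac1j\Big)\rho^*(\beta_j).
$$

**Theorem 1 (Normal model).** *In model (2), let $F_0=\mathcal N(0,1)$ and $\theta=\sqrt{2r\log n}$ with $r>0$ fixed. Assume that $\beta_j\ne1$ for all $j$, which is automatic if $\zeta\le a$.*

1. *If $r<\inf_{j\ge1}\rho_j$, all oracle tests are powerless. If $r>\inf_{j\ge1}\rho_j$, some oracle test is powerful.*
2. *If $r<\inf_{j\ge2}\rho_j$, all distribution-free tests are powerless. If $r>\inf_{j\ge2}\rho_j$, the test of Section 4 is powerful.*

By formula (7) below, $\rho_j$ is a convex function of $1/j$. The two boundaries therefore differ exactly when $\rho_1<\rho_2$, and they are then $\rho_1$ and $\rho_2$.

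To illustrate, take $\zeta=a$ and $\beta>1/2$. Whenever $\beta_j\ge3/4$,

$$
\rho_j=\Big(\sqrt{a+1/j}-\sqrt{(1-\beta)/j}\Big)^2 .
$$

As a function of a real variable $j$, $\rho_j$ has a strict minimum, equal to $a\beta$, at $j=\beta/(a(1-\beta))$. Thus every positive integer is the unique optimal order for some $a$, and there are infinitely many phases. For $\beta=0.6$ the values are as follows.

| $a=\zeta$ | optimal order for the oracle | oracle boundary | distribution-free boundary |
|---|---|---|---|
| 0.3 | 5 | 0.180 | 0.180 |
| 0.5 | 3 | 0.300 | 0.300 |
| 0.75 | 2 | 0.450 | 0.450 |
| 1.5 | 1 | 0.900 | 0.935 |
| 3 | 1 | 1.870 | 2.027 |

By continuity and convexity, each phase persists for $\zeta$ slightly below $a$, and so does the gap. In that case an anomalous stream contains polynomially many affected observations.

### 2.2 The exponential model

**Theorem 2 (Exponential model).** *In model (2), let $F_0$ be exponential with rate $1$ and fix $\theta\in(0,1)$, so that $F_\theta$ is exponential with rate $1-\theta$. Then statements 1 and 2 of Theorem 1 hold with $r$ replaced by $\max\{\theta,1/2\}$ and $\rho_j$ replaced by $\beta_j$.*

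If $\zeta>a\beta$, the sequence $\beta_j$ is strictly increasing. In the sparse regime the two boundaries for $\theta$ are then

$$
\frac{\beta+\zeta}{1+a}\quad\text{(oracle)}\qquad\text{and}\qquad\frac{\beta+2\zeta}{1+2a}\quad\text{(distribution-free)}.
$$

For $t=n$, $\beta=0.6$ and $\zeta=0.9$ they are $0.75$ and $0.8$. For $t=\lceil\log^4n\rceil$, a length covered by the theorems of Stoepker et al., they are $\beta+\zeta$ and $\beta+2\zeta$.

## 3 Generalization to arbitrary distributions

Let $F_1$ have density $1+h$ with respect to $F_0$. Let $h_l=h(Z_l)$, where $Z_1,Z_2,\dots$ are i.i.d. with distribution $F_0$. Put $\phi(y)=y^2/(1+|y|)$ and define

$$
\Delta=t\,\mathbb E\,\phi(h_1),\qquad 
I_j=t^j\,\mathbb E\left[\frac{s^2\prod_{l=1}^jh_l^2}{n+s\prod_{l=1}^j(1+|h_l|)}\right]\quad(1\le j\le t),
$$

with $I_j=0$ for $j>t$. Up to constants, $\Delta$ is $t$ times the squared Hellinger distance between $F_0$ and $F_1$, so it measures the information in one stream. We have

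$$
I_j\le s\Delta^j,\qquad \Delta\le t\,\mathbb E|h_1|^p,\qquad I_j\le n\varepsilon^p\big(t\,\mathbb E|h_1|^p\big)^j\qquad(1\le p\le2). \tag{3}
$$

The first two bounds are immediate. The third follows from $n+x\ge n^{p-1}x^{2-p}$ with $x=s\prod_l|h_l|$.

**Theorem 3 (Lower bound).** *There is a universal constant $C$ with the following property. Let $t\ge2$, $1\le s\le n/2$ and $F_1\ll F_0$, and put $\bar F=(1-\varepsilon)F_0+\varepsilon F_1$. Every test $\psi$ satisfies*

$$
\operatorname{pow}(\psi)\le\mathbb E_{\bar F}\,\psi+C\Big(\Delta+\sum_{j\ge2}\frac{4^jI_j}{j!}\Big)^{1/2}, \tag{4}
$$

$$
\operatorname{pow}(\psi)\le\mathbb E_{F_0}\psi+C\Big(\Delta+\sum_{j\ge1}\frac{4^jI_j}{j!}\Big)^{1/2}. \tag{5}
$$

A distribution-free test has $\mathbb E_{\bar F}\psi\le\alpha$, so (4) limits its power however large $I_1$ is. An excess of unusual values can always be attributed to the unknown null. Only their concentration in particular streams counts as evidence.

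*Remark 1.* Inequality (4) uses the level under the single null $\bar F$. In the models of Section 2, $\bar F$ has a finite moment generating function near zero and lies within $n^{-\beta-\zeta+o(1)}$ of $F_0$ in total variation. Restricting the null to the light-tailed class of Stoepker et al. therefore does not remove the gap.

*Remark 2.* The last remark in Section 4 of Stoepker et al. (2020) reports preliminary indications for the dense regime. With $F_0$ fixed, $F_1=F_\theta$, $\theta\asymp n^{r-1/2}/\sqrt t$ and $t=\omega(n)$, it suggests that their test is powerful when $r>\beta$. This cannot hold for $\beta<1/2$. For $r<1/2$ we have $t\,\mathbb Eh_1^2=O(n^{2r-1})$. By (3) with $p=2$ and by (4), all distribution-free tests are then powerless when $r<\beta/2+1/4$, whatever the stream length.

## 4 A matching test calibrated by permutation

### 4.1 The coincidence test

Let $N=nt$, and let $R_{ik}\in[N]$ be the rank of $X_{ik}$ among all observations, with ties broken at random. For $2\le j\le t$, let $\mathbf B=(B_1,\dots,B_j)$ be a tuple of possibly empty intervals of $[N]$, and put $\nu_l=|B_l|/n$. Define

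$$
U(\mathbf B)=\sum_{i=1}^n\ \sum_{\substack{k_1,\dots,k_j\in[t]\\ \text{distinct}}}\ \prod_{l=1}^j\Big(\mathbf 1\{R_{ik_l}\in B_l\}-\frac{\nu_l}{t}\Big),
$$

$$
V(\mathbf B)=n\prod_{l=1}^j\nu_l+\prod_{l=1}^j(1+\nu_l),\qquad T_j=\max_{\mathbf B}\frac{|U(\mathbf B)|}{\sqrt{V(\mathbf B)}} .
$$

For example, if every $B_l$ consists of the top $m$ ranks, $U$ is a centered count of the ways in which $j$ of the $m$ largest observations share a stream.

Let $\mathcal P_j$ be the fraction of the $N!$ permutations of the rank array for which $T_j$ is at least its observed value. The *coincidence test* rejects $H_0$ when

$$
\min_{2\le j\le t}\ j(j-1)\,\mathcal P_j\le\alpha .
$$

Its power guarantee uses the following condition, which holds in Section 2.

**(R)** $t\le n^{O(1)}$, $F_1\ll F_0$, and the real line can be partitioned into $n^{o(1)}$ intervals on each of which $h$ is monotone.

**Theorem 4 (Coincidence test).** *The coincidence test is distribution-free for all $n$ and $t\ge2$. Under (R), it is powerful if there are constants $J$ and $c>0$ such that $\max_{2\le j\le J}I_j\ge n^c$ for all large $n$.*

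### 4.2 Comparison with oracle tests

**Corollary 1.** *Let $j_0=1$ for the class of oracle tests and $j_0=2$ for the class of distribution-free tests. Let $F_1\ll F_0$ and fix $c>0$.*

1. *If $\Delta\le n^{-c}$ and $I_j\to0$ for every fixed $j\ge j_0$, all tests in the class are powerless.*
2. *If (R) holds and $I_j\ge n^c$ for some fixed $j\ge j_0$, the class contains a powerful test. For $j\ge2$ the coincidence test is one.*

In the next result $t$, $F_0$ and $F_1$ stay the same while the number of anomalous streams changes. Replacing $\beta$ by $2\beta-1$ squares that number.

**Corollary 2 (Worst-case price).** *Assume (R) and $\Delta\le n^{-c}$ for some $c>0$. If an oracle test is powerful at sparsity $\beta\in(1/2,1)$, the coincidence test is powerful at every sparsity $\beta'\in(0,2\beta-1)$.*

*Conversely, for every $\beta\in(1/2,1)$ and $\beta'\in(2\beta-1,1)$, there is a normal model (2) satisfying these assumptions in which an oracle test is powerful at $\beta$ and all distribution-free tests are powerless at $\beta'$.*

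## 5 Discussion

The equivalence between permutation and oracle tests found by Stoepker et al. depends on the evidence being spread over several observations of a stream. When the oracle's only usable evidence consists of isolated values, no distribution-free procedure can recover it, even if the streams are polynomially long.

Our results have three limitations. First, Theorem 3 is informative only for small $\Delta$. This suffices for the whole undetectable regions in Theorems 1 and 2, but it says nothing about the sparse setting of Stoepker et al., where $\Delta\asymp\log n$. Second, all anomalous streams share one distribution, and we do not treat parameters on the boundary. Third, the coincidence test serves to show that the lower bound is sharp, and it is expensive: $T_j$ scans up to $(N+1)^{2j}$ tuples. The proof allows one to use only the orders $j\le J_n$, for any $J_n\to\infty$. We have not studied its finite-sample power.

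## 6 Proof of the main results

Theorems 1 and 2 are deduced from Corollary 1, which rests only on Theorems 3 and 4 and Lemma 2.

### 6.1 Proof of Theorem 1

We first record a lower estimate for $I_j$, with $j$ fixed. Suppose that $h=y\,n^{o(1)}$ uniformly on a set $E$, where $y=y_n>0$. Restrict the expectation defining $I_j$ to $E^j$, and use $n+s(1+y)^j\le2^{j+1}\max\{n,sy^j\}$. This gives

$$
I_j\ge n^{1+o(1)}\big(tF_0(E)\big)^j\min\big\{\varepsilon y^j,(\varepsilon y^j)^2\big\}. \tag{6}
$$

We also use the formula

$$
\rho^*(y)=\max\Big\{0,\ \sup_{1<p\le2}\frac{yp-1}{p(p-1)}\Big\}. \tag{7}
$$

To check it, put $w=1/p\in[1/2,1)$. The ratio becomes $w(y-w)/(1-w)$, whose derivative has the sign of $(1-w)^2-(1-y)$. The supremum is thus attained at $w=1/2$ if $y\le3/4$ and at $w=1-\sqrt{1-y}$ if $3/4<y<1$. It is approached as $w\to1$ if $y\ge1$.

In the normal model $h=\eta(g-1)$, where $g(x)=e^{\theta x-\theta^2/2}$. For $p\in[1,2]$,

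$$
\mathbb E|h_1|^p\le\eta^p\big(1+\mathbb Eg(Z_1)^p\big)\le2n^{-\zeta p+rp(p-1)}. \tag{8}
$$

Define

$$
\kappa_j(p)=\Big(a+\frac1j\Big)(1-\beta_jp)+rp(p-1),\qquad \kappa_j^*=\min_{1\le p\le2}\kappa_j(p).
$$

By (3) and (8), $I_j\le n^{j\kappa_j^*+o(1)}$.

For the reverse inequality, let $p$ attain the minimum and take $E=[p\theta,p\theta+1]$. Then $F_0(E)=n^{-rp^2+o(1)}$, and (6) applies with $y=n^{(2p-1)r-\zeta}$. Moreover,

$$
\varepsilon y^j=n^{j\kappa_j'(p)+o(1)},\qquad a+\frac1j-rp^2=\kappa_j(p)-p\,\kappa_j'(p).
$$

The exponent in (6) is therefore $j\min_{m\in\{1,2\}}\{\kappa_j(p)+(m-p)\kappa_j'(p)\}+o(1)$. Since $p$ minimizes $\kappa_j$ on $[1,2]$, we have $(m-p)\kappa_j'(p)\ge0$ for both values of $m$. Hence

$$
I_j=n^{j\kappa_j^*+o(1)}.
$$

By (7), $r<\rho_j$ implies $\kappa_j^*<0$. If $r>\rho_j$, then $\kappa_j>0$ on $(1,2]$. In that case also $\beta_j<1$, because $\rho_j$ is finite and $\beta_j\neq1$. Thus $\kappa_j(1)>0$, and so $\kappa_j^*>0$.

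To apply Corollary 1, it remains to show that $\Delta$ is polynomially small when $r<\inf_{j\ge2}\rho_j$. By (3) and (8), it suffices to find $p\in[1,2]$ with $a-\zeta p+rp(p-1)<0$. If $\zeta>a$, take $p=1$. If $\zeta\le a$, then $\beta_j<1$ and $\beta_j\to\zeta/a$. Continuity of $\rho^*$ on $(0,1]$ gives $r<\lim_j\rho_j=a\rho^*(\zeta/a)$, and (7) supplies the required $p$. ∎

### 6.2 Proof of Theorem 2

Now $h=\eta(g-1)$ with $g(x)=(1-\theta)e^{\theta x}$. Put $p_\theta=\min\{2,1/\theta\}$. For $1\le p<p_\theta$ we have $\mathbb E|h_1|^p=O(\eta^p)$. Letting $p$ approach $p_\theta$ in (3) gives

$$
I_j\le n^{(1+ja)(1-\beta_jp_\theta)+o(1)},\qquad\Delta\le n^{a-\zeta p_\theta+o(1)}.
$$

We apply (6) twice with $E=[x,x+1]$.

- If $x$ is a constant with $g(x)\ge2$, we may take $y=\eta$. The resulting exponent is $(1+ja)(1-2\beta_j)$.
- If $x=\theta^{-1}(\zeta+\beta/j)\log n$, we may take $y=n^{\beta/j}$. The resulting exponent is $(1+ja)(1-\beta_j/\theta)$.

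Hence $I_j=n^{(1+ja)(1-\beta_jp_\theta)+o(1)}$, and the exponent has the sign of $\max\{\theta,1/2\}-\beta_j$.

Finally, suppose that $1/p_\theta<\inf_{j\ge2}\beta_j$. Then $a-\zeta p_\theta<0$. This is clear for $a=0$, and for $a>0$ it follows from $\beta_j\to\zeta/a$. Corollary 1 completes the proof. ∎

### 6.3 Proof of Theorem 3

Here $C$ denotes a universal constant that may change between occurrences. We may assume $\Delta\le1/2$, since otherwise the bounds are trivial. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H$ and that $H^2$ is subadditive over products. We use the elementary inequalities

$$
(\sqrt{1+y}-1)^2\le\min\{y^2,2\phi(y)\}\quad(y\ge-1),\qquad\phi(wy)\le(1+w^2)\phi(y)\quad(w\ge0). \tag{9}
$$

Let $Q=(1-\varepsilon)F_0^{\otimes t}+\varepsilon F_1^{\otimes t}$. Let $\mathbb Q$ be the law of the data when $\mathcal S$ is uniform among the sets of size $s$. Then $\operatorname{pow}(\psi)\le\int\psi\,d\mathbb Q$.

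**Making the streams independent:** By (9), $\tau:=\mathrm{TV}(F_0^{\otimes t},F_1^{\otimes t})\le\sqrt{2\Delta}$. There are probability measures $G,G_0,G_1$ with $F_u^{\otimes t}=(1-\tau)G+\tau G_u$ for $u=0,1$.

Both $\mathbb Q$ and $Q^{\otimes n}$ can therefore be generated as follows. Mark each stream independently with probability $\tau$. Draw the unmarked streams from $G$, and draw each marked stream from $G_u$, where $u$ is its label. The labels of the marked streams come from an urn with $s$ ones and $n-s$ zeros. They are drawn without replacement for $\mathbb Q$ and with replacement for $Q^{\otimes n}$.

By Diaconis and Freedman (1980, Theorem 4), the laws of $m$ draws with and without replacement from a two-color urn of size $n$ are within $4m/n$ in total variation. Averaging over the marks gives

$$
\mathrm{TV}(\mathbb Q,Q^{\otimes n})\le4\tau\le C\sqrt\Delta . \tag{10}
$$

The main task is to prove

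$$
nH^2(Q,\bar F^{\otimes t})\le C\sum_{j\ge2}\frac{4^jI_j}{j!}. \tag{11}
$$

With respect to $F_0^{\otimes t}$, the two measures have densities

$$
f=1-\varepsilon+\varepsilon\prod_{k=1}^t(1+h_k),\qquad \bar f=\prod_{k=1}^t(1+\varepsilon h_k).
$$

Call coordinate $k$ *large* if $h_k>1$. We split $\mathbb E(\sqrt f-\sqrt{\bar f})^2$ according to the number of large coordinates.

**The coordinates that are not large:** Put $h_k^\circ=h_k\mathbf 1\{h_k\le1\}$. Since $h_k\ge-1$ and $\mathbb Eh_k=0$,

$$
t\,\mathbb E(h_1^\circ)^2\le2\Delta,\qquad t\,|\mathbb Eh_1^\circ|=t\,\mathbb E\big[h_1\mathbf 1\{h_1>1\}\big]\le2\Delta .
$$

Fix any set of at most $t$ coordinates. Let $e_m$ be the $m$th elementary symmetric polynomial in the corresponding $h^\circ_k$. Grouping pairs of $m$-subsets by the size $l$ of their intersection, and using $2\Delta\le1$, we get

$$
\mathbb Ee_m^2\le\sum_{l=0}^m\frac{(2\Delta)^l}{l!}\cdot\frac{(2\Delta)^{2(m-l)}}{((m-l)!)^2}\le\frac{(4\Delta)^m}{m!}.
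$$

For $z\in[0,1]$, let $W_z=\prod_k(1+zh_k^\circ)=\sum_mz^me_m\ge0$, where the product runs over the fixed set. The triangle inequality in $L^2$ yields

$$
\|W_z-1\|_2\le Cz\sqrt\Delta,\qquad\|1-\varepsilon+\varepsilon W_1-W_\varepsilon\|_2=\Big\|\sum_{m\ge2}(\varepsilon-\varepsilon^m)e_m\Big\|_2\le C\varepsilon\Delta. \tag{12}
$$

The terms with $m=1$ cancel because of the choice of $\bar F$.

Now consider the event that the large coordinates are exactly $1,\dots,j$. On this event

$$
f=1-\varepsilon+\varepsilon A_1W_1,\qquad\bar f=A_\varepsilon W_\varepsilon,\qquad A_z=\prod_{k\le j}(1+zh_k),
$$

where $W_z$ is formed from the other $t-j$ coordinates. In each case below we bound $(\sqrt f-\sqrt{\bar f})^2$ by a nonnegative function of the $A_z$ and $W_z$. We then drop the restriction that the other coordinates are not large, and integrate them out using (12).

**No large coordinate:** Since $f\ge1/2$, we have $(\sqrt f-\sqrt{\bar f})^2\le2(f-\bar f)^2$. The contribution to $nH^2$ is at most $Cn\varepsilon^2\Delta^2$.

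**One large coordinate:** Here $A_\varepsilon=1-\varepsilon+\varepsilon A_1$. So $f=A_\varepsilon(1+w(W_1-1))$ with $w=\varepsilon A_1/A_\varepsilon\in[\varepsilon,1]$. By (9),

$$
(\sqrt f-\sqrt{\bar f})^2\le2A_\varepsilon\big[w^2(W_1-1)^2+(W_\varepsilon-1)^2\big].
$$

Integrating out the other coordinates gives at most $C\Delta A_\varepsilon w^2$. This is at most $C\Delta\,\phi(\varepsilon A_1)$, because $A_\varepsilon\ge(1+\varepsilon A_1)/2$.

**At least two large coordinates:** Expanding the products shows that $0\le A_\varepsilon-1\le\varepsilon A_1$. Since also $A_1\ge1$,

$$
|f-1|\le\varepsilon A_1(1+W_1),\qquad|\bar f-1|\le\varepsilon A_1\big(W_\varepsilon+|W_\varepsilon-1|/\varepsilon\big).
$$

By (12), both factors in parentheses have second moment at most $C$. By (9), $(\sqrt f-\sqrt{\bar f})^2\le4\phi(f-1)+4\phi(\bar f-1)$, and integrating out the other coordinates gives at most $C\phi(\varepsilon A_1)$.

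**Summing the contributions:** When $h_1,\dots,h_j>1$ we have $A_1\le2^j\prod_{k\le j}h_k$. Since $n\phi(\varepsilon A_1)=s^2A_1^2/(n+sA_1)$,

$$
n\binom tj\,\mathbb E\big[\phi(\varepsilon A_1)\mathbf 1\{h_1,\dots,h_j>1\}\big]\le\frac{4^jI_j}{j!}.
$$

Therefore

$$
nH^2(Q,\bar F^{\otimes t})\le C\Big(n\varepsilon^2\Delta^2+\Delta I_1+\sum_{j\ge2}\frac{4^jI_j}{j!}\Big).
$$

For $x,y\ge1$ we have $n+sx\le2nx$ and $n+sxy\le(n+sx)y$. These give $n\varepsilon^2\Delta\le2I_1$ and $\Delta I_1\le I_2$ respectively, which proves (11). Inequality (4) follows from (10) and (11).

Finally, $n+s(1+|h_1|)\le2(n+s|h_1|)$, so

$$
H^2(\bar F^{\otimes nt},F_0^{\otimes nt})\le2nt\,\mathbb E\phi(\varepsilon h_1)\le4I_1.
$$

Together with (4), this proves (5). ∎

### 6.4 Proof of Theorem 4

For i.i.d. data the rank array is a uniform permutation, so each $\mathcal P_j$ is a valid $p$-value. The level is at most $\sum_{j\ge2}\alpha/(j(j-1))=\alpha$.

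For the power we need two lemmas, proved in Sections 6.5 and 6.6.

**Lemma 1.** *Let $t\le n^{O(1)}$, and fix $j\ge2$ and $b>0$. If the rank array is a uniform permutation, then $\mathbb P(T_j\ge n^b)\to0$.*

For real intervals $E_1,\dots,E_j$, write

$$
\lambda_l=tF_0(E_l),\qquad d_l=t\big(F_1(E_l)-F_0(E_l)\big),\qquad M=s\prod_{l=1}^j|d_l|,
$$

$$
\Gamma=\frac{M^2}{n\prod_l\lambda_l+s\prod_l(\lambda_l+|d_l|)} .
$$

**Lemma 2.** *Assume (R), and fix $j\ge1$ and $c>0$. For all large $n$ with $I_j\ge n^c$, there are intervals $E_1,\dots,E_j$ for which $\Gamma\ge n^{c/2}$.*

By splitting into finitely many subsequences, we may assume that $I_j\ge n^c$ for one fixed $j\ge2$. We may likewise assume that the same case occurs below for all $n$. By symmetry, the choice of $\mathcal S$ is immaterial.

**Choice of intervals:** Take the intervals of Lemma 2 and put $\delta_l=d_l^2/(\lambda_l+|d_l|)$. Then $\delta_l\le|d_l|\le t$ and $\Gamma\le s\prod_l\delta_l$. We claim that, possibly after changing the intervals and the fixed order $j$,

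$$
\Gamma\ge n^b\qquad\text{and}\qquad s\prod_{l\in K}\delta_l\ge n^b\quad\text{for all }K\subset[j], \tag{13}
$$

where $b=\min\{c/4,\,1-\beta,\,1/2\}$.

If all $\delta_l\le n^{c/(4j)}$, this follows from $s\prod_l\delta_l\ge\Gamma\ge n^{c/2}$. Otherwise, pick $l$ with $\delta_l>n^{c/(4j)}$ and replace the tuple by $j'=\max\{2,\lceil8j/c\rceil\}$ copies of $E_l$. Eventually $j'\le t$, because $t\ge\delta_l\to\infty$. The new tuple has $\Gamma\ge\delta_l^{j'}/(2n)\ge n/2$, and every product in (13) is at least $s$. This proves the claim.

The observations in $E_l$ occupy an interval $B_l$ of ranks. We evaluate $U$ and $V$ at this random tuple. Put $\Lambda_l=\lambda_l+\varepsilon|d_l|$. Since $n\nu_l$ is a sum of independent indicators,

$$
\nu_l=\lambda_l+\varepsilon d_l+\omega_l,\qquad\mathbb E\nu_l\le\Lambda_l,\qquad\mathbb E\omega_l^2\le\Lambda_l/n .
$$

**The denominator:** Expanding the product gives

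$$
n\prod_l\Lambda_l\le n\prod_l\lambda_l+s\prod_l(\lambda_l+|d_l|)\le n^{-b}M^2. \tag{14}
$$

For every $K\subset[j]$, the inequalities $d_l^2/\Lambda_l\ge\delta_l$ and $|d_l|\ge\delta_l$ give

$$
\frac{M^2}{\prod_{l\in K}\Lambda_l}\ge\Big(s\prod_{l\in[j]}\delta_l\Big)\Big(s\prod_{l\notin K}\delta_l\Big)\ge n^{2b}.
$$

By Markov's inequality $\nu_l=O_{\mathbb P}(\Lambda_l)$. Hence $V=O_{\mathbb P}(n^{-b}M^2)$.

**The numerator:** Say that a stream is of type $u\in\{0,1\}$ if its observations have distribution $F_u$. There are $n_0=n-s$ and $n_1=s$ streams of the two types. For a stream $i$ of type $u$, write

$$
\mathbf 1\{X_{ik}\in E_l\}-\frac{\nu_l}t=\xi_{ikl}+\frac{m_{u,l}}t,\qquad\xi_{ikl}=\mathbf 1\{X_{ik}\in E_l\}-F_u(E_l),
$$

where $m_{1,l}=(1-\varepsilon)d_l-\omega_l$ and $m_{0,l}=-\varepsilon d_l-\omega_l$. Expanding the product in $U$ gives

$$
U=\sum_{u=0}^1\sum_{K\subset[j]}c_{|K|}\,Y_{u,K}\prod_{l\notin K}m_{u,l},\qquad c_q=\frac{(t-q)!}{(t-j)!\,t^{j-q}}\le1 .
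$$

Here $c_0\ge j!/j^j$, $Y_{u,\emptyset}=n_u$, and for nonempty $K$

$$
Y_{u,K}=\sum_{i\text{ of type }u}\ \sum_{(k_l)_{l\in K}\text{ distinct}}\ \prod_{l\in K}\xi_{ik_ll}.
$$

Two summands of $Y_{u,K}$ are orthogonal unless they involve the same stream and the same set of times. By the Cauchy–Schwarz inequality,

$$
\mathbb EY_{u,K}^2\le j!\,n_u\prod_{l\in K}tF_u(E_l)\qquad(K\ne\emptyset). \tag{15}
$$

Consider first $u=1$. By (13), $\omega_l/d_l=O_{\mathbb P}((n\delta_l)^{-1/2})=o_{\mathbb P}(1)$, so $m_{1,l}=d_l(1+o_{\mathbb P}(1))$. The term with $K=\emptyset$ therefore has absolute value $c_0M(1+o_{\mathbb P}(1))$. By (15) and (13), each term with $K\ne\emptyset$ is

$$
O_{\mathbb P}\Big(M\Big(s\prod_{l\in K}\delta_l\Big)^{-1/2}\Big)=o_{\mathbb P}(M).
$$

For $u=0$, expand $\prod_{l\notin K}(-\varepsilon d_l-\omega_l)$ as well. In each resulting term, let $L$ be the set of indices at which the factor $\varepsilon d_l$ is chosen. If $L=[j]$, the term has absolute value at most $n\varepsilon^j\prod_l|d_l|=\varepsilon^{j-1}M$. This is $o(M)$ because $j\ge2$.

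If $L\neq[j]$, then either $K\ne\emptyset$ or some factor $\omega_l$ is present. In both cases the term is

$$
O_{\mathbb P}\Big(\sqrt n\,\varepsilon^{|L|}\prod_{l\in L}|d_l|\prod_{l\notin L}\sqrt{\Lambda_l}\Big).
$$

For $L=\emptyset$ this is $o_{\mathbb P}(M)$ by (14). For $L\ne\emptyset$, using $\varepsilon^{|L|}\le s/n$, it is $O_{\mathbb P}\big(M(n\prod_{l\notin L}\delta_l)^{-1/2}\big)$, which is $o_{\mathbb P}(M)$ by (13).

We conclude that $|U|=c_0M(1+o_{\mathbb P}(1))$. Hence $T_j\ge n^{b/4}$ with probability tending to one. By Lemma 1, $\mathcal P_j\to0$ in probability, and the power tends to one. ∎

### 6.5 Proof of Lemma 1

Fix $\mathbf B$, and first replace the ranks by i.i.d. uniform variables on $[N]$. Then $U=\sum_iU_i$, where the contributions $U_i$ of the streams are i.i.d. with mean zero.

Let $m\ge2$ be an integer. Each term in the expansion of $U_1^m$ assigns a time index to every slot $(v,l)\in[m]\times[j]$. Group the terms by the partition of the slots into blocks with a common time index. A partition with a singleton block has expectation zero.

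For the other partitions, a block has at most $t$ choices of time index. The expectation of its factor is at most $2\min_l\nu_l/t$ in absolute value, where the minimum runs over the slots of the block. Since the block has at least two slots,

$$
\min_{(v,l)\in\text{block}}\nu_l\ \le\ \min_{(v,l)\in\text{block}}(\nu_l\wedge1)\prod_{(v,l)\in\text{block}}(\nu_l\vee1)^{1/2}.
$$

The slots $(1,1),\dots,(1,j)$ lie in different blocks. Multiplying over the blocks and summing over the partitions therefore gives

$$
n\,|\mathbb EU_1^m|\le C_{j,m}\,n\prod_l(\nu_l\wedge1)(\nu_l\vee1)^{m/2}=C_{j,m}\Big(n\prod_l\nu_l\Big)\prod_l(\nu_l\vee1)^{(m-2)/2}\le C_{j,m}V^{m/2}.
$$

Now let $q$ be even. The moment $\mathbb EU^q$ is at most the sum, over partitions of $[q]$ without singletons, of the product of $n|\mathbb EU_1^m|$ over the block sizes $m$. Thus $\mathbb EU^q\le C'_{j,q}V^{q/2}$, and

$$
\mathbb P\big(|U|\ge n^b\sqrt V\big)\le C'_{j,q}\,n^{-bq}.
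$$

The intervals $B_l$ cut $[N]$ into at most $2j+1$ cells, and $U$ depends only on the cell of each entry. Condition on the event that every cell receives as many entries as it has elements. Then $U$ has the same law as under a uniform permutation. This event is a mode of the multinomial distribution of the cell counts, so its probability is at least $(N+1)^{-2j-1}$.

There are at most $(N+1)^{2j}$ tuples $\mathbf B$. Under a uniform permutation, therefore,

$$
\mathbb P(T_j\ge n^b)\le C'_{j,q}(N+1)^{4j+1}n^{-bq}.
$$

Since $N\le n^{O(1)}$, this tends to zero for a large enough fixed $q$. ∎

### 6.6 Proof of Lemma 2

For $\mathbf y\in[0,\infty)^j$, let

$$
\Psi(\mathbf y)=\frac{s^2\prod_ly_l^2}{n+s\prod_l(1+y_l)},
$$

so that $I_j=t^j\,\mathbb E\Psi(|h_1|,\dots,|h_j|)$. The function $\Psi$ is nondecreasing in each argument. It satisfies $\Psi(2\mathbf y)\le4^j\Psi(\mathbf y)$ and $\Psi(\mathbf y)\le s\prod_l\phi(y_l)\le s\prod_ly_l$.

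Split the values of $h$ into a *bottom* range $|h|\le n^{-1}t^{-j}$, a *top* range $h>n$, and $O(\log n)$ further ranges on each of which $h$ has constant sign and $|h|$ varies by a factor of at most two. By (R), the real line is a disjoint union of $n^{o(1)}$ intervals, called cells, on each of which $h$ stays in one range.

Since $\mathbb E|h_1|\le2$, the tuples of cells that contain a bottom cell contribute at most $j2^j$ to $I_j$ in total.

Take any other tuple $(E_1,\dots,E_j)$ of cells of positive $F_0$-measure. The conditional mean of $|h|$ on $E_l$ is $\bar y_l=|d_l|/\lambda_l$. We claim that the conditional mean of $\Psi$ on $E_1\times\dots\times E_j$ is at most $2\cdot4^j\,\Psi(\bar{\mathbf y})$.

If no cell is a top cell, this follows from $|h|\le2\bar y_l$ on $E_l$. If some cell is a top cell, then $s\prod_l(1+\bar y_l)\ge n$, so $s\prod_l\phi(\bar y_l)\le2\Psi(\bar{\mathbf y})$. It then suffices to show that the conditional mean of $\phi(h)$ on each $E_l$ is at most $4\phi(\bar y_l)$. On a top cell it is at most $\bar y_l\le2\phi(\bar y_l)$, and on any other cell it is at most $\phi(2\bar y_l)\le4\phi(\bar y_l)$. This proves the claim.

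The tuple therefore contributes at most $2\cdot4^j\,\Psi(\bar{\mathbf y})\prod_l\lambda_l=2\cdot4^j\,\Gamma$ to $I_j$. There are $n^{o(1)}$ tuples, so one of them has $\Gamma\ge n^{c-o(1)}$. ∎

### 6.7 Proof of Corollary 1

Suppose that $\Delta\le n^{-c}$, and fix an integer $J>\max\{1,1/c\}$. By (3),

$$
\sum_{j>J}\frac{4^jI_j}{j!}\le e^4n\Delta^J\to0. \tag{16}
$$

Part 1 now follows from (5) for oracle tests and from (4) for distribution-free tests.

For $j\ge2$, part 2 is Theorem 4, since a distribution-free test is also an oracle test. For $j=1$, take the interval $E_1$ of Lemma 2 and count the observations in it. Under $H_0$ the count has mean $n\lambda_1$, and under $H_1$ it has mean $n\lambda_1+sd_1$. In both cases its variance is at most $n\lambda_1+s|d_1|\le M^2/\Gamma$, where $M=s|d_1|$. Reject when the count differs from $n\lambda_1$ by at least $M/2$. By Chebyshev's inequality, both error probabilities are at most $4/\Gamma\to0$. ∎

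### 6.8 Proof of Corollary 2

Write $I_j(s)$ to show the dependence on $s$, and let $s'=\lceil n^{1-\beta'}\rceil$. Directly from the definition, $I_j(s)/s$ is nondecreasing in $s$. Since $n+s^2xy\le(n+sx)(n+sy)$ for $x,y\ge1$, we also have

$$
I_2(s^2)\ge I_1(s)^2 .
$$

Suppose that an oracle test is powerful at $\beta$. By (5) and (16), there is $c_1\in(0,1)$ such that $\max_{1\le j\le J}I_j(s)\ge c_1$ for all large $n$. For $\beta'<2\beta-1$, the two properties above give

$$
\max_{2\le j\le J}I_j(s')\ge c_1^2\,\frac{s'}{s^2}=n^{2\beta-1-\beta'+o(1)} .
$$

The exponent is positive, so Theorem 4 applies.

For the converse, let $\beta'>2\beta-1$. Fix any $a\ge0$ and any $r>a+1$. Choose $\zeta$ with

$$
\frac{1-\beta'}2<\zeta-a<1-\beta,
$$

avoiding the countably many values for which some $\beta_j$ equals one at either sparsity. Condition (R) holds, and $\Delta\le2t\eta=n^{a-\zeta+o(1)}$ is polynomially small.

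At sparsity $\beta$ we have $\beta_1<1$, so $\rho_1\le a+1<r$. At sparsity $\beta'$ we have $\beta_j>1$, and hence $\rho_j=\infty$, for all $j\ge2$. Theorem 1 gives both assertions. ∎
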